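# Saturated Block-Optimal Undercovers of Sparse Random Low-Rank Products Are Planted

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-undercover of a Boolean matrix is block-optimal if it cannot be improved by replacing one of its $k$ blocks. Such a solution may cover only about half as many 1's as an optimal one. We ask whether these spurious solutions exist when the matrix is a random Boolean product. Consider an $n\times n$ product with inner dimension $r\le\alpha\log n$, factors of fixed density $p\le 1/4$, and entries erased with fixed probability $\eta<1$, where $\alpha=\alpha(p,\eta)>0$. We prove that with high probability, for all $k\le r$, every block-optimal $k$-undercover whose blocks are saturated (cannot be enlarged) consists of $k$ planted blocks. It is therefore asymptotically optimal, and for $k=r$ it recovers the factors exactly. The main tool is a version, for rectangles and steeply decreasing weights, of the recently proved conjectures of Chvátal and Kleitman. When no entry is missing and $r$ is a constant that is large compared with $k$, we show that the density threshold for planted solutions is exactly $1/2$.

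## 1 Introduction

In the $k$-undercover problem, one is given a Boolean matrix $\boldsymbol X$ and looks for $k$ rank-one blocks that avoid its 0's and cover as many of its 1's as possible. This is the form of Boolean Matrix Factorization (BMF) in which false positives are forbidden.

To handle large instances, Avellaneda and Villemaire (2022) introduced *block-optimal* undercovers, in which each block is the best possible given the others. They proved that any such undercover is a $\frac12$-approximation, and that their algorithm OptiBlock reaches $1-\frac1e$ when started from empty blocks. To test their exact MaxSAT encoding, they also used a random model: multiply two sparse random factors and erase some entries. We put these two objects together and ask: *on such a product, can a block-optimal undercover be anything other than a selection of the planted blocks?*

Over the reals, the absence of spurious local optima is known for matrix sensing and completion (Bhojanapalli, Neyshabur, and Srebro 2016; Ge, Lee, and Ma 2016). In the Boolean case, the results we know concern a particular algorithm or a single global optimum. Behrisch and Taraz (2006) analyzed a clique covering algorithm on random intersection graphs. Nikoletseas, Raptopoulos, and Spirakis (2012) gave conditions under which a maximum clique of such a graph comes from one label. Chen et al. (2022) recovered the factors of random symmetric products by tensor decomposition, for much larger ranks than ours. Our question is about all local optima, so the other $k-1$ blocks must be treated as chosen by an adversary.

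The question leads to extremal set theory. Rows and columns correspond to subsets $S,T$ of $\{1,\dots,r\}$, and a block corresponds to two cross-intersecting families. Two stars with a common center are known to be optimal when the pair $(S,T)$ is weighted by a product measure with biases at most $1/2$ (Wu and Feng 2026), or by $g(S)h(T)$ under monotonicity and compression conditions (Borg 2016). Removing the entries covered by the other blocks destroys this product form. For a single intersecting family, a star is optimal under every non-increasing weight. This is Kleitman's strengthening of Chvátal's conjecture, proved by Chang, Liu, and Liu (2026), with a short proof by Ellis, Filmus, and Friedgut (2026). Its direct analogue for weights on pairs is false (Example 2).

Our first contribution is that the analogue becomes true when the weight drops by a factor of at least 3 with each added element (Theorem 1). The weight is otherwise arbitrary, and the factor does not depend on $r$. Our second contribution answers the question for saturated blocks, density at most $1/4$ and rank at most a small multiple of $\log n$: only planted blocks occur (Theorem 3). Saturating a block never loses coverage. In this regime, OptiBlock with a saturation step therefore has ratio $1-o(1)$ from every initial solution.

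Section 2 fixes the notation, Section 3 proves the inequality, and Section 4 applies it to block-optimal undercovers and examines the hypotheses.

## 2 Definitions

Matrices have entries in $\{0,1,null\}$, and are *complete* if no entry is $null$. A *block* of $\boldsymbol X$ is given by a set $P$ of rows and a set $Q$ of columns such that $P\times Q$ contains no 0. A *$k$-undercover* is a list of blocks $R_1,\dots,R_k$, and its *value* is the number of 1's in their union. When some blocks are fixed, the *gain* of a block is the number of its 1's that lie in none of them.

**Definition 1.** *A $k$-undercover is* block-optimal *if each $R_i$ has maximum gain among all blocks when the $R_j$, $j\ne i$, are fixed. A block is* saturated *if no row or column can be added to it, and an undercover is saturated if all its blocks are.*

For complete matrices, saturated blocks are the formal concepts used by Belohlavek and Vychodil (2010). Saturation does not help in the worst case, even when an exact factorization exists.

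**Example 1.** *For $k\ge3$, stack the complement of the $k\times k$ identity on top of $k-2$ copies of the identity. The 1's of each of the first $k$ rows form a saturated block, of gain $k-1$. A block that uses a lower row has at most one column, so its gain is at most $(k-2)+1$. These $k$ blocks are thus block-optimal. They cover a fraction $\frac{k-1}{2k-3}$ of the 1's, whereas one block per column covers them all.*

Let $\boldsymbol X$ be a Boolean product $\boldsymbol A_{m\times r}\circ\boldsymbol B_{r\times n}$, possibly with erased entries, and write $[r]=\{1,\dots,r\}$. The *type* of row $i$ is $\{c:\boldsymbol A_{i,c}=1\}$, and the type of column $j$ is $\{c:\boldsymbol B_{c,j}=1\}$. The *cell* $(S,T)$ consists of the entries with row type $S$ and column type $T$. Its non-null entries are 1 if $S\cap T\neq\emptyset$ and 0 otherwise. Let
$$E_c=\{(S,T): c\in S\cap T\}.$$
The *planted block* $\Pi_c$ is the union of the cells in $E_c$.

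**Definition 2.** *In the model $\mathcal M(n,r,p,\eta)$, the entries of $\boldsymbol A_{n\times r}$ and $\boldsymbol B_{r\times n}$ are independently 1 with probability $p$. Each entry of $\boldsymbol A\circ\boldsymbol B$ is then independently replaced by $null$ with probability $\eta$.*

"With high probability" (w.h.p.) refers to $n\to\infty$. Families $\mathcal A,\mathcal B\subseteq2^{[r]}$ are *cross-intersecting* if every $S\in\mathcal A$ meets every $T\in\mathcal B$. We write $S+c$ for $S\cup\{c\}$ when $c\notin S$.

**Definition 3.** *A weight $u:2^{[r]}\times2^{[r]}\to\mathbb R_{\ge0}$ is* steep *if we always have $u(S+c,T)\le\frac13u(S,T)$ and $u(S,T+c)\le\frac13u(S,T)$.*

The weight of a set is the sum of the weights of its members. A function $f$ on $\{\pm1\}^r$ is identified with its multilinear expansion $\sum_V\hat f(V)z^V$, where $z^V=\prod_{j\in V}z_j$. By Parseval's identity, $\sum_V\hat f(V)^2=1$ if $f$ takes values $\pm1$.

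## 3 Optimal Blocks for Steep Weights

**Theorem 1.** *Let $u$ be steep, let $M=\max_c u(E_c)$, and let $\mathcal A,\mathcal B\subseteq2^{[r]}$ be cross-intersecting. Then $u(\mathcal A\times\mathcal B)\le M$. If $\mathcal A\times\mathcal B$ is contained in no $E_c$, then*
$$u(\mathcal A\times\mathcal B)\le(1-5^{-r})M .$$

The factor 3 in Definition 3 cannot be lowered to $3/2$, let alone to the factor 1 of Kleitman's inequality.

**Example 2.** *Let $r=4$. Let $\mathcal A$ consist of the sets meeting both $12$ and $34$, and $\mathcal B$ of the sets containing $12$ or $34$. Put $u(S,T)=\lambda^{|S|+|T|}$ if $(S,T)$ is componentwise contained in one of*
$$(134,12),\quad(234,12),\quad(123,34),\quad(124,34),$$
*and $u(S,T)=0$ otherwise. Then $u(\mathcal A\times\mathcal B)=4\lambda^4(2+\lambda)$, and $u(E_c)=\lambda^2(1+\lambda)^3$ for each $c$. At $\lambda=2/3$ their ratio is $128/125$.*

We first reduce Theorem 1 to a statement about the single set $S\cap T$. We then apply a spectral bound on a random subcube. The delicate point is that the star supplied by this bound depends on the subcube, so the two have to be averaged together.

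### 3.1 Reduction to the Intersection

Let $\bar u(I)$ be the total weight of the pairs with $S\cap T=I$. Thus $u(E_c)=\sum_{I\ni c}\bar u(I)$. Give each $j\in[r]$ an independent label $\omega_j$ equal to
$$+1,\quad -1,\quad *,\quad 0\qquad\text{with probabilities}\qquad\tfrac14,\quad\tfrac14,\quad\tfrac1{15},\quad\tfrac{13}{30}.$$
Let $L^+$, $L^-$ and $K$ be the sets of elements labeled $+1$, $-1$ and $*$. Define
$$\mathcal F_\omega=\{I\subseteq K: I\cup L^+\in\mathcal A,\ I\cup L^-\in\mathcal B\}.$$

**Lemma 1.** *Let $u$ be steep and let $\mathcal A,\mathcal B$ be closed upward. Then $v(I)=15^{|I|}\bar u(I)$ is non-increasing, and $u(\mathcal A\times\mathcal B)\le\mathbb E\,v(\mathcal F_\omega)$.*

*Proof.* If $S\cap T=I$ and $c\notin S\cup T$, steepness gives
$$u(S,T)+u(S+c,T)+u(S,T+c)\ge(9+3+3)\,u(S+c,T+c).$$
Summing over these pairs gives $\bar u(I)\ge15\,\bar u(I+c)$, which is the first claim.

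Fix $I$ with $\bar u(I)>0$. Draw $(S,T)$ proportionally to $u$ among the pairs with intersection $I$, and reveal the status of the elements $j\notin I$ one at a time. Deleting $j$ from $S$ is injective, preserves both the intersection and the history, and multiplies the weight by at least 3. Given any history, we therefore have $\Pr[j\in S]\le\frac14$, and likewise $\Pr[j\in T]\le\frac14$.

These two events are disjoint, so we can generate them from one uniform number $\xi_j\in[0,1]$, using an initial interval for the first and a final interval for the second. Generate $\omega_j$ from the same number, with $\omega_j=+1$ for $\xi_j\le\frac14$ and $\omega_j=-1$ for $\xi_j\ge\frac34$. The $\xi_j$ are taken independent. In this coupling $S\subseteq I\cup L^+$ and $T\subseteq I\cup L^-$. Since the families are closed upward,
$$\Pr[S\in\mathcal A,\ T\in\mathcal B]\le\Pr[I\cup L^+\in\mathcal A,\ I\cup L^-\in\mathcal B]=15^{|I|}\Pr[I\in\mathcal F_\omega].$$
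The equality holds because the middle event depends only on the labels outside $I$. Multiply by $\bar u(I)$ and sum over $I$. □

### 3.2 A Spectral Bound

The next lemma is the argument of Ellis, Filmus, and Friedgut (2026), which builds on Chang, Liu, and Liu (2026). We include the proof because we need it for an arbitrary real function $\varphi$.

**Lemma 2.** *Let $\varphi:\{\pm1\}^K\to\mathbb R$ and $\mathcal F\subseteq2^K$. Suppose that for each $I\in\mathcal F$ and $s=\pm1$, we have $\varphi(x)=s$ whenever $x_j=s$ for all $j\in I$. Then for every non-increasing $v\ge0$,*
$$v(\mathcal F)\le\sum_{\substack{W\subseteq K\\|W|\text{ odd}}}\hat\varphi(W)^2\sum_{\substack{I\subseteq K\\ \min W\in I}}v(I).$$

*Proof.* The function $(\varphi(x)-\varphi(-x))/2$ satisfies the same hypothesis and has the same odd coefficients. We may thus assume that the even coefficients of $\varphi$ vanish. By linearity we may also assume that $v$ is the indicator of a family $\mathcal D\subseteq 2^K$ that is closed downward.

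Consider the symmetric matrix $H=(\hat\varphi(I\triangle J))_{I,J\in\mathcal D}$. It represents multiplication by $\varphi$, followed by orthogonal projection, on the span of $\{x^I:I\in\mathcal D\}$. For $I\in\mathcal F\cap\mathcal D$, the polynomial $\prod_{j\in I}(1+sx_j)$ lies in this span, and $\varphi=s$ on its support. It is therefore an eigenvector with eigenvalue $s$. For each $s$ these polynomials are independent, as their leading monomials differ. Hence
$$2|\mathcal F\cap\mathcal D|\le\operatorname{tr}H^2=\sum_{|W|\text{ odd}}\hat\varphi(W)^2\,\big|\{(I,J)\in\mathcal D^2:I\triangle J=W\}\big|.$$
In each counted pair, exactly one set contains $\min W$, and it determines the other. So there are at most $2|\{I\in\mathcal D:\min W\in I\}|$ such pairs. □

### 3.3 Proof of Theorem 1

If $\mathcal A\times\mathcal B\subseteq E_c$ for some $c$, there is nothing to prove. Assume otherwise, and replace both families by their upward closures, which are still cross-intersecting. For $z\in\{\pm1\}^r$, let $f(z)=1$ if $\{j:z_j=1\}\in\mathcal A$, and $f(z)=-1$ otherwise.

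*Step 1: restriction.* Given $\omega$, define $\varphi_\omega$ on $\{\pm1\}^K$ by substituting $z_j=\omega_j\in\{+1,-1,0\}$ in $f$ for each $j\notin K$. Substituting 0 amounts to averaging over the two signs.

Let $I\in\mathcal F_\omega$. If $x=+1$ on $I$, the positive set of each averaged point contains $I\cup L^+\in\mathcal A$, so $\varphi_\omega(x)=1$. If $x=-1$ on $I$, that set is disjoint from $I\cup L^-\in\mathcal B$, so it is not in $\mathcal A$ and $\varphi_\omega(x)=-1$. Lemma 2 thus applies to $\varphi_\omega$ and $\mathcal F_\omega$.

*Step 2: averaging.* We have $\hat\varphi_\omega(W)=\sum_{V:V\cap K=W}\hat f(V)\,\omega^{V\setminus W}$. Given $K$, the remaining labels are independent, with mean 0 and second moment $15/28$. Therefore
$$\mathbb E[\hat\varphi_\omega(W)^2\mid K]=\sum_{V:V\cap K=W}\hat f(V)^2\left(\tfrac{15}{28}\right)^{|V\setminus W|}.$$
Lemmas 1 and 2 now give
$$u(\mathcal A\times\mathcal B)\le\sum_V\hat f(V)^2\sum_{\substack{W\subseteq V\\|W|\text{ odd}}}\left(\tfrac{15}{28}\right)^{|V\setminus W|}\,\mathbb E\Big[\mathbf 1_{V\cap K=W}\sum_{\substack{I\subseteq K\\ \min W\in I}}v(I)\Big].\tag{1}$$

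Fix $V$ and $W$, and let $c=\min W$. When $V\cap K=W$, each $I$ in the last sum is uniquely $I'\cup J$ with $I'\cap V=\{c\}$ and $J\subseteq W\setminus\{c\}$. There are $2^{|W|-1}$ choices of $J$, and $v(I)\le v(I')$. Moreover,
$$\Pr[V\cap K=W,\ I'\subseteq K]=15^{-(|W|+|I'|-1)}\left(\tfrac{14}{15}\right)^{|V\setminus W|}.$$
The expectation in (1) is thus at most
$$\left(\tfrac2{15}\right)^{|W|-1}\left(\tfrac{14}{15}\right)^{|V\setminus W|}\sum_{I':I'\cap V=\{c\}}\bar u(I'),$$
and this last sum is at most $u(E_c)\le M$. We obtain
$$u(\mathcal A\times\mathcal B)\le M\sum_V\hat f(V)^2\,\gamma_{|V|},\qquad\gamma_d=\sum_{j\text{ odd}}\binom dj\left(\tfrac2{15}\right)^{j-1}\left(\tfrac12\right)^{d-j}.\tag{2}$$

By the binomial theorem, $\gamma_d=(a^d-b^d)/(a-b)$ with $a=19/30$ and $b=11/30$. Since $a+b=1$, we have $\gamma_{d+1}=\gamma_d-ab\,\gamma_{d-1}$. Hence
$$\gamma_0=0,\qquad\gamma_1=\gamma_2=1,\qquad\gamma_d\le\gamma_3=\tfrac{691}{900}<\tfrac45\quad(d\ge3).$$

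*Step 3: the gap.* We claim that $\hat f(V)\neq0$ for some $V$ with $|V|\notin\{1,2\}$. Suppose not. Each derivative $\partial f/\partial z_c$ is then affine, and it takes values in $\{0,1\}$ on the cube because $f$ is monotone. An affine function that depends on two variables takes at least three values. So each derivative is $0$, $1$, or $(1\pm z_d)/2$ for some $d$.

If some derivative is $1$, then $f=z_c$. In that case $\mathcal A$ consists of all sets containing $c$, including $\{c\}$, and so $\mathcal A\times\mathcal B\subseteq E_c$, which we excluded. Otherwise the relevant variables split into pairs $\{c,d\}$ with $\hat f(\{c\})=\hat f(\{d\})=|\hat f(\{c,d\})|=\frac12$, and all other coefficients vanish. Each pair contributes $\frac34$ to Parseval's sum, which then cannot equal 1. This proves the claim.

Every $\hat f(V)$ is a multiple of $2^{1-r}$. The right side of (2) is therefore at most $(1-\frac15 4^{1-r})M\le(1-5^{-r})M$. □

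## 4 Block-Optimal Undercovers of Boolean Products

Saturation is what connects Theorem 1 to block-optimality. In a complete product, a saturated block that covers a cell also covers all cells with larger types. Removing it therefore preserves steepness.

### 4.1 Complete Matrices

Our first statement involves no randomness and allows any number of blocks.

**Theorem 2.** *Let $\boldsymbol X=\boldsymbol A\circ\boldsymbol B$ be complete, with $a(S)$ rows of type $S$ and $b(T)$ columns of type $T$. Suppose that we always have $a(S+c)\le a(S)/3$ and $b(T+c)\le b(T)/3$. Then for every $k$, a saturated block-optimal $k$-undercover either covers all the 1's or consists of $k$ distinct planted blocks.*

*Proof.* Suppose that some 1 is uncovered, and fix $i$. Each saturated block is a union of cells. Let $u(S,T)$ be the number of entries of the cell $(S,T)$ that lie in no $R_j$ with $j\neq i$. If $u(S+c,T)>0$, then by saturation the cell $(S,T)$ lies in none of these blocks either, so
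$$u(S,T)=a(S)b(T)\ge3u(S+c,T).$$
The same holds for columns, so $u$ is steep.

The gain of $\Pi_c$ is $u(E_c)$, and $M=\max_cu(E_c)>0$. The gain of $R_i$ is $u(\mathcal A\times\mathcal B)$, where $\mathcal A$ and $\mathcal B$ are the cross-intersecting families of its row and column types. This gain is at least $M$, so Theorem 1 puts $R_i$ inside some $\Pi_c$. By saturation, $R_i=\Pi_c$. The blocks are distinct because their gains are positive. □

### 4.2 Random Products with Missing Entries

With missing entries, a block can cover erased 0's, and saturated blocks are no longer unions of cells. The conclusion nevertheless remains exact.

**Theorem 3.** *Fix $0<p\le\frac14$ and $0\le\eta<1$. There is $\alpha>0$ such that, for $r\le\alpha\log n$, a matrix from $\mathcal M(n,r,p,\eta)$ has the following property w.h.p. For all $1\le k\le r$, every saturated block-optimal $k$-undercover consists of $k$ distinct planted blocks, and its value is at least $1-o(1)$ times the optimum. For $k=r$ it gives $\boldsymbol A$ and $\boldsymbol B$ exactly, up to the order of the blocks.*

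For fixed $p$, the order $\log n$ is best possible: once $n^2(1-p^2)^r\to0$, w.h.p. the matrix has no 0 at all. The parameters used by Avellaneda and Villemaire (2022), namely $r=10$, $p\approx0.102$ and $\eta=0.1$, are in the range of the theorem. Being asymptotic, it makes no claim about their size $n=100$.

Let $\varepsilon=n^{-1/5}$ and $\mu(S)=p^{|S|}(1-p)^{r-|S|}$, and use the convention $0^0=1$. The following hold w.h.p., also with rows and columns exchanged.

- **(C1)** For every type $T$ and every set $Z$ of rows, $(\mu(T)\eta^{|Z|}\pm\varepsilon)n$ columns of type $T$ are null in all rows of $Z$. If $|Z|\le r$, then $(\mu(T)(1-\eta)^{|Z|}\pm\varepsilon)n$ columns of type $T$ are null in no row of $Z$.
- **(C2)** Every rectangle $P\times Q$ has $(1-\eta)|P||Q|\pm n^{3/2}$ non-null entries.

For (C1) with $|Z|\le\log^2n$, Hoeffding's inequality gives error at most $\varepsilon n/2$, except with probability $2e^{-n^{3/5}/2}$. A union bound over $T$ and $Z$ then suffices. For larger $Z$, compare with a subset of size $\lfloor\log^2n\rfloor$ and use $\eta^{\lfloor\log^2n\rfloor}=o(\varepsilon)$. By Hoeffding's inequality again, (C2) fails with probability at most $4^n\cdot2e^{-2n}$.

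From now on, assume (C1) and (C2) and let $n$ be large. The *mass* of a set of entries is its number of 1's divided by $(1-\eta)n^2$, and gains are measured in the same unit. A quantity is *negligible* if it is $O(8^r\varepsilon)$. Put $\delta=p^{2r}(1-\eta)^r$, and choose $\alpha$ so small that
$$8^r\varepsilon=o(5^{-r}\delta).\tag{3}$$

The *core* of a block $P\times Q$ is $\mathcal A\times\mathcal B$, where $\mathcal A$ and $\mathcal B$ are the types that occur at least $\varepsilon n$ times in $P$ and in $Q$. By (C2), every $\varepsilon n\times\varepsilon n$ rectangle has a non-null entry, so these families are cross-intersecting. A block has at most $2^{r+1}\varepsilon n^2$ entries outside the cells of its core. Their mass is negligible, even when summed over $r$ blocks.

**Lemma 3.** *Fix at most $r-1$ saturated blocks, and let $R$ be any block of maximum gain. Then this gain is at least $\delta/3$, and there is a $c$ such that:*

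1. *the core of $R$ is contained in $E_c$;*
2. *$R$ and the fixed blocks together cover all but a negligible mass of $\Pi_c$.*

*Proof.* Let $P_j\times Q_j$ be the fixed blocks. Let $Z_j(T)$ be the set of rows of $P_j$ whose type is disjoint from $T$, and $Z'_j(S)$ the set of columns of $Q_j$ whose type is disjoint from $S$. By saturation, a column of type $T$ is in $Q_j$ exactly when it is null in all rows of $Z_j(T)$. The symmetric statement holds for rows. For a set $J$ of indices, let $Z_J(T)$ and $Z'_J(S)$ be the corresponding unions.

Suppose that $S\cap T\ne\emptyset$. The entries of the cell $(S,T)$ that lie in all blocks of $J$ form a rectangle. By (C1) and (C2), its mass is
$$\mu(S)\mu(T)\,\eta^{|Z_J(T)|+|Z'_J(S)|}\pm O(\varepsilon).$$
By inclusion–exclusion, the uncovered mass of the cell is $\mu(S)\mu(T)w(S,T)\pm O(2^r\varepsilon)$, where for all pairs we define
$$w(S,T)=\sum_J(-1)^{|J|}\eta^{|Z_J(T)|+|Z'_J(S)|}.$$

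Let $Y$ be a random set containing each row and each column independently with probability $\eta$. Then $w(S,T)$ is the probability that no $j$ satisfies $Z_j(T)\cup Z'_j(S)\subseteq Y$. These sets shrink as $S$ and $T$ grow, so $w$ is non-negative and non-increasing. Since $p/(1-p)\le\frac13$, the weight $u(S,T)=\mu(S)\mu(T)w(S,T)$ is steep. Summing over at most $4^r$ cells, we find that, up to negligible errors, the gain of $\Pi_c$ is $u(E_c)$ and the gain of $R$ is at most the weight of its core.

A core contains at most one pair $(\{d\},\{d\})$, so one of these $r$ pairs is in no core of a fixed block. Up to a negligible error, its cell has uncovered mass at least $\delta$. Hence $M=\max_cu(E_c)\ge\delta/2$. The gain of $R$ is at least $M$ minus a negligible term, and so at least $\delta/3$. If the core of $R$ were in no $E_c$, Theorem 1 would bound this gain by $(1-5^{-r})M$ plus a negligible term, contradicting (3). This proves item 1.

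It follows that $R\setminus\Pi_c$ has negligible mass. Since the gain of $\Pi_c$ does not exceed that of $R$, the part of $\Pi_c\setminus R$ outside the fixed blocks has negligible mass too. This is item 2. □

A block may still contain a few stray rows or columns. The next lemma removes them.

**Lemma 4.** *Let $R_1,\dots,R_k$, with $k\le r$, be blocks whose cores lie in $E_{c_1},\dots,E_{c_k}$. If they cover all but a negligible mass of $\Pi_c$, then for some $j$ with $c_j=c$, the types of all rows and columns of $R_j$ contain $c$.*

*Proof.* Otherwise, for each $j$ with $c_j=c$, pick a row or a column of $R_j$ whose type omits $c$. Let $P$ be the set of rows of type $\{c\}$ that are null in no picked column. Let $Q$ be the set of columns of type $\{c\}$ that are null in no picked row.

A picked row has a 0 in each column of $Q$, and a picked column has a 0 in each row of $P$. So $P\times Q$ misses every $R_j$ with $c_j=c$. It meets the other blocks in negligible mass, since $(\{c\},\{c\})$ is not in their cores. But $P\times Q\subseteq\Pi_c$, and by (C1) and (C2) its mass is at least $\delta-O(\varepsilon)$. This is a contradiction. □

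*Proof of Theorem 3.* Let $R_1,\dots,R_k$ be saturated and block-optimal. Lemma 3 applies to each $R_i$ and gives an index $c_i$. By Lemma 4 and saturation, some $R_j$ equals $\Pi_{c_i}$. If this held for some $j\neq i$, the gain of $R_i$ would be negligible, whereas it is at least $\delta/3$. Hence $R_i=\Pi_{c_i}$, and the $c_i$ are distinct.

Saturating an optimal $k$-undercover keeps it optimal, hence block-optimal. The optimum is therefore attained by $k$ planted blocks. Finally, any $k$ distinct planted blocks cover mass $1-(1-p^2)^k\ge p^2$, up to a negligible error. □

### 4.3 Consequences for OptiBlock

OptiBlock visits the blocks in turn. It replaces a block by one of maximum gain whenever this is a strict improvement, and stops when none is possible. Algorithm 1 adds a saturation step.

> **Algorithm 1: SaturatedOptiBlock**
>
> **Input:** A matrix $\boldsymbol X$ and any $k$-undercover.
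> **Output:** A saturated block-optimal $k$-undercover.
>
> 1. Add rows and columns to each block until it is saturated.
> 2. Run OptiBlock from the current solution.
> 3. If step 2 changed a block, go to step 1. Otherwise return the solution.

The algorithm terminates, since step 1 never lowers the value and each change in step 2 raises it.

**Corollary 1.** *Under the hypotheses of Theorem 3, w.h.p. and for all $k\le r$, Algorithm 1 returns $k$ distinct planted blocks from every initial solution. So does the unmodified OptiBlock when started from empty blocks.*

*Proof.* The first claim follows from Theorem 3. For the second, (C1) shows that every row has a non-null entry in a column of type $\{c\}$, and symmetrically for columns. Thus $\Pi_c$ is saturated, and each of its rows and columns contains a 1 that lies in no other planted block.

Suppose by induction that the non-empty blocks are planted, and let $R$ be the next block inserted. Lemma 3 gives an index $c$, and $\Pi_c$ is not among the fixed blocks because the gain of $R$ is not negligible. Lemma 4 gives $R\subseteq\Pi_c$. Omitting a row or column of $\Pi_c$ would lower the gain, so $R=\Pi_c$. Every empty block gets replaced, since the maximum gain is positive. □

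### 4.4 The Role of the Hypotheses

Saturation cannot be dropped from Theorem 2. The matrices in the next statement satisfy the hypothesis of that theorem w.h.p.

**Proposition 1.** *Fix $0<p<\frac14$ and $r$ such that $p(1+p)^{r-2}>(1-p)^{r-1}$. W.h.p., $\mathcal M(n,r,p,0)$ has a block-optimal $3(r-1)$-undercover that leaves $\Omega(n^2)$ of the 1's uncovered, although $r$ blocks cover them all.*

*Proof.* For each $d=2,\dots,r$, take the three blocks formed by the cells $(S,T)$ such that:

- $S$ meets $\{1,d\}$ and $T\supseteq\{1,d\}$;
- $T$ meets $\{1,d\}$ and $S\supseteq\{1,d\}$;
- $d\in S\cap T$ and $1\notin S\cup T$.

They cover all 1's except the cell $(\{1\},\{1\})$, whose mass is $p^2(1-p)^{2r-2}+o(1)$. Each block is alone in covering those of its cells that have $S\cap T=\{d\}$. These cells lie outside $\Pi_1$ and have mass at least $p^3(1-p)(1-p^2)^{r-2}-o(1)$. By hypothesis, this exceeds the uncovered mass.

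An improving replacement must meet the uncovered cell. It then has a row and a column of type $\{1\}$, so it lies inside $\Pi_1$ and loses more than it adds. □

When $k$ is small compared with $r$, we can determine the exact range of densities. Write $\mu_p$ for the $p$-biased measure. We use three known facts.

- Under a product measure, increasing events are positively correlated, and so are decreasing events (Harris 1960).
- If $\mathcal A$ is closed upward and $0<p<q<1$, then $\mu_p(\mathcal A)\le\mu_q(\mathcal A)^{\log p/\log q}$ (Grimmett 1999, Theorem 2.38).
- If $p<\frac12$ and $\mathcal A,\mathcal B$ are cross-intersecting, then $\mu_p(\mathcal A)\mu_p(\mathcal B)\le p^2$. If this product is at least $(1-\xi)p^2$, then for some $c$ both families differ from $\{S:c\in S\}$ by measure $O_p(\xi)$ (Wu and Feng 2026, Theorems 1.3 and 1.5).

**Theorem 4.** *Fix $k\ge1$ and $p\in(0,1)$ with $p\ne\frac12$. For every sufficiently large constant $r$, the following holds w.h.p. in $\mathcal M(n,r,p,0)$. If $p<\frac12$, every saturated block-optimal $k$-undercover consists of $k$ distinct planted blocks. If $p>\frac12$, no optimal $k$-undercover consists of planted blocks.*

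*Proof.* If $p>\frac12$, the types of size greater than $r/2$ form a block whose limiting mass tends to 1 as $r$ grows. Planted blocks cover mass at most $1-(1-p^2)^k+o(1)$, so they are not optimal.

Let $p<\frac12$ and $\nu=\mu_p\times\mu_p$. W.h.p. all types occur, so we can identify a saturated block with a product of cross-intersecting families that are closed upward. Let $D_i$ be the complement of $\bigcup_{j\neq i}R_j$. There are finitely many configurations, and the type frequencies converge to $\mu_p$. So w.h.p. every saturated block-optimal configuration satisfies
$$\nu(R_i\cap D_i)\ge\nu(E_c\cap D_i)\quad\text{for all }i,c.\tag{4}$$
We show that (4) forces planted blocks. Below, $o(1)$ refers to $r\to\infty$.

By Harris's inequality, $\nu(D_i)\ge(3/4)^k$ and $\nu(R_i\cap D_i)\le\nu(R_i)\nu(D_i)$. The events $E_c$ are independent, so Bessel's inequality gives a $c$ with $\nu(E_c\cap D_i)\ge p^2\nu(D_i)-r^{-1/2}$. With (4), this yields $\nu(R_i)\ge p^2-o(1)$. Hence $\nu(R_i\triangle E_{c_i})=o(1)$ for some $c_i$. The $c_i$ are distinct, since $\nu(R_i\cap D_i)$ is bounded away from 0.

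Write $c=c_i$, $R_i=\mathcal A\times\mathcal B$ and $t=\nu(E_c\setminus R_i)/p^2=o(1)$. Conditioned on $E_c$, the measure is still a product, and each other block has probability $p^2+o(1)\le\frac12$. Harris's inequality gives
$$\nu\big((E_c\setminus R_i)\cap D_i\big)\ge2^{-k}p^2t.$$
On $[r]\setminus\{c\}$, the families $\mathcal A_0=\{S\in\mathcal A:c\notin S\}$ and $\mathcal B_1=\{T:T+c\in\mathcal B\}$ are cross-intersecting, and $\mu_p(\mathcal B_1)\ge1-t$. Taking complements gives $\mu_{1-p}(\mathcal A_0)\le t$. Hence $\mu_p(\mathcal A_0)\le t^\beta$, where $\beta=\log p/\log(1-p)>1$. With the symmetric bound for $\mathcal B$, we get $\nu(R_i\setminus E_c)\le2t^\beta$.

Now (4) implies $2^{-k}p^2t\le2t^\beta$. For large $r$ this forces $t=0$, and so $R_i=E_c$. □

## 5 Conclusion

On random products of density at most $1/4$ and rank at most a small multiple of $\log n$, saturated block-optimal undercovers with $k\le r$ use only planted blocks, even when a constant fraction of the entries is missing. The reason is that saturated blocks leave a steep weight behind, and under a steep weight the best rectangle is planted.

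Three questions remain open. The best factor in Theorem 1 lies between $3/2$ and $3$. We do not know whether Theorem 3 extends to all $p<\frac12$ when $k$ is comparable to $r$. Finally, Proposition 1 uses more than $r$ blocks, so it does not decide whether saturation is needed when $k\le r$.
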